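\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\allowdisplaybreaks

\def\bA{\mathbf{A}}
\def\bI{\mathbf{I}}
\def\bP{\mathbf{P}}
\def\bQ{\mathbf{Q}}
\def\bd{\mathbf{d}}
\def\be{\mathbf{e}}
\def\bg{\mathbf{g}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bx{\mathbf{x}}
\def\bz{\mathbf{z}}
\def\btheta{\boldsymbol{\theta}}
\def\bdelta{\boldsymbol{\delta}}
\def\bxi{\boldsymbol{\xi}}
\def\bmu{\boldsymbol{\mu}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{\mathopen{|\!|\!|}#1\mathclose{|\!|\!|}}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Convergence of Coherence-Aware Distributed Learning: Counterexamples and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In federated learning over a wireless downlink, a fast-fading device may decode only part of the global model and fill in the rest from its previous local model. Karbalayghareh, Love, and Brinton (arXiv:2510.25917, Theorem~1) state a non-convex convergence bound for this scheme. We show that the bound is false as stated, so it has no proof at full strength. With a fixed reception mask, two noiseless devices can drive the global model to a point with an arbitrarily large gradient while all constants in the assumptions stay fixed. Separately, the downlink noise term lacks a factor of the smoothness constant. We then give a short, self-contained proof of a corrected bound for the same scheme, the same learning rates, and arbitrary masks. The proof controls local training through one scalar recursion. If no parameter is missed in more than $H$ consecutive rounds, the same recursion yields a bound in terms of the problem constants alone.
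\end{abstract}

\section{Introduction}
\label{sec:introduction}
In federated learning (FL), a parameter server (PS) broadcasts a model, the devices train it on their own data, and the PS averages their updates~\cite{McMahan}. On a wireless downlink, the broadcast does not reach all devices equally well. Karbalayghareh, Love, and Brinton~\cite{KLB} superimpose part of the model on the pilots needed by mobile devices. Static devices then decode every parameter, and mobile (dynamic) devices decode a subset. Under {\em previous local model filling} (PLMF), a dynamic device takes the other parameters from its own last iterate.

The main theorem of~\cite{KLB} bounds the average squared gradient under PLMF. It accounts for stale parameters through the movement of the global model between consecutive rounds. However, a parameter that a device never receives is never reset. Its local and global values can be far apart even after the global model has stopped moving.

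This obstruction makes the theorem false, and no change of its coefficients repairs it. We therefore cannot offer a simpler proof of the statement as printed. We disprove it, and give a simple proof of a corrected statement in the same setting.

\subsection{Related Works}
Amiri {\em et al.}~\cite{Amiri} analyzed FL over a noisy downlink for strongly convex losses. Upadhyay and Hashemi~\cite{Upadhyay} treated non-convex losses with full reception. Their bounds already contain the squared smoothness constant times the downlink noise variance, which is the scaling that we restore. The journal extension~\cite{KLBjournal} of~\cite{KLB} uses round-dependent masks and fills a missing entry with its {\em last received} value. That is a different recursion, and we make no claim about the theorems of~\cite{KLBjournal} (see Remark~\ref{re:last-received}).

Our analysis draws on familiar ideas. It follows the descent argument of Ghadimi and Lan~\cite{Ghadimi} and treats local drift as a bias in the gradient, as in Karimireddy {\em et al.}~\cite{Scaffold}; Sun and Tao~\cite{SunTao} give a recent account. Measuring the distance between a device's view and the global model is the approach of perturbed iterate analysis~\cite{Mania} and elastic consistency~\cite{Nadiradze}. The virtual averaged sequence in Appendix~\ref{app:age} follows Stich~\cite{Stich}. Lee {\em et al.}~\cite{Lee} proved convergence when each block of parameters is averaged periodically, and Hu {\em et al.}~\cite{Hu} used an age limit to handle downlink decoding failures. Parameters that are never synchronized resemble the personal variables of Pillutla {\em et al.}~\cite{Pillutla}, where the objective is deliberately different from the global loss.

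\subsection{Contributions}
Our results are the following.
\begin{itemize}[leftmargin=5mm]
\item We give two counterexamples to \cite[Theorem~1]{KLB}, one caused by stale parameters and one by downlink noise (Theorem~\ref{theo:false}).
\item We correct the two terms responsible and prove the resulting bound for arbitrary masks and the full range of learning rates (Theorem~\ref{theo:main}). The other two terms become smaller. The argument in~\cite{KLB} nests estimates of an inner product, the local drift, the initial error, and the update norm. We apply the triangle inequality in one norm taken jointly over devices and randomness, which leaves a single scalar recursion. No convergence result or drift lemma is quoted.
\item We eliminate the staleness term when every parameter is refreshed regularly (Theorem~\ref{theo:age}). The PS can arrange this by rotating the parameters that it places on the pilots.
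\end{itemize}

\section{System Model}
\label{sec:system-model}
Device $k\in[K]=\{1,\dots,K\}$ holds a fraction $p_k$ of the data and has a differentiable loss $F_k:\mathbb{R}^d\to\mathbb{R}$. The global loss $F=\sum_k p_kF_k$ has minimum $F^*$. The initial model $\btheta^{(0)}$ is deterministic.

\subsection{Downlink Model}
As in~\cite{KLB}, the physical layer enters the analysis only through a mask and a noise vector. In round $t\ge0$, the diagonal binary matrix $\bA_k^{(t)}$ marks the parameters decoded by device~$k$, and $\be_k^{(t)}$ is the decoding noise. PLMF starts local training from
\begin{align}
\btheta_{k,0}^{(t)}=\bA_k^{(t)}\big(\btheta^{(t)}+\be_k^{(t)}\big)+\big(\bI-\bA_k^{(t)}\big)\btheta_{k,\tau}^{(t-1)},
\label{eq:plmf}
\end{align}
where $\btheta_{k,\tau}^{(t-1)}$ is the final local model of the preceding round. Static devices have $\bA_k^{(t)}=\bI$. The masks in~\cite{KLB} do not depend on $t$, and neither do those in our counterexamples. Our upper bounds allow them to vary. We set $\btheta_{k,\tau}^{(-1)}=\btheta^{(-1)}=\btheta^{(0)}$.

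\subsection{Local Training and Uplink Aggregation}
Let $\bg_{k,i}^{(t)}$ be a minibatch gradient of $F_k$ at $\btheta_{k,i}^{(t)}$. Each device takes $\tau$ steps with learning rate $\eta_\ell>0$, and the PS receives the increments without error:
\begin{align}
\btheta_{k,i+1}^{(t)}&=\btheta_{k,i}^{(t)}-\eta_\ell\,\bg_{k,i}^{(t)},\qquad 0\le i<\tau,
\label{eq:local}\\
\btheta^{(t+1)}&=\btheta^{(t)}+\sum_k p_k\big(\btheta_{k,\tau}^{(t)}-\btheta_{k,0}^{(t)}\big).
\label{eq:global}
\end{align}
We write $\eta_g=\tau\eta_\ell$.

\section{Convergence Analysis}
\label{sec:convergence}

\subsection{Preliminaries}
The quantity to be bounded is
\begin{align*}
\mathcal{G}_T\triangleq\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\btheta^{(t)})\|^2 .
\end{align*}
Define the {\em initial error} $D_t\ge0$ and the {\em staleness} $S_t$ by
\begin{align*}
D_t^2&\triangleq\sum_k p_k\,\E\big\|\btheta_{k,0}^{(t)}-\btheta^{(t)}\big\|^2,\\
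S_t&\triangleq\sum_k p_k\,\E\big\|\big(\bI-\bA_k^{(t)}\big)\big(\btheta_{k,\tau}^{(t-1)}-\btheta^{(t)}\big)\big\|^2 .
\end{align*}
The {\em past} of local step $i$ in round $t$ consists of everything generated before that step on all devices, including the masks and downlink noise of round $t$. The gradient noise is $\bxi_{k,i}^{(t)}\triangleq\bg_{k,i}^{(t)}-\nabla F_k(\btheta_{k,i}^{(t)})$.

\subsection{Assumptions}
We keep the numbering of~\cite{KLB}.

\noindent{\em Assumption 1:} Every $F_k$ is $L$-smooth, i.e., $\nabla F_k$ is $L$-Lipschitz.

\noindent{\em Assumption 2:} $\E\|\bxi_{k,i}^{(t)}\|^2\le\gamma^2$.

\noindent{\em Assumption 3:} Each $\be_k^{(t)}$ has mean zero. Its second moment is at most $\sigma_S^2$ at static devices and at most $\sigma_D^2$ at dynamic devices, where $\sigma_S\le\sigma_D$.

\noindent{\em Assumption 4:} $\sum_k p_k\|\nabla F_k(\btheta)-\nabla F(\btheta)\|^2\le\omega^2$ for all $\btheta$.

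\noindent{\em Assumption 5:} Given the past, $\bxi_{k,i}^{(t)}$ has mean zero.

\begin{remark}
In~\cite{KLB}, $L$-smoothness is displayed as a quadratic upper bound, but the proof uses the Lipschitz form. Assumption~4 is displayed there with weights $1/K$. This agrees with ours for equal data sizes, and in general implies ours with $K\max_k p_k\,\omega^2$ in place of $\omega^2$. Our counterexamples satisfy both versions of both assumptions, with $\sigma_S<\sigma_D$.
\end{remark}

\subsection{The Stated Bound Is False}
Theorem~1 of~\cite{KLB} asserts that Assumptions 1--5 and $\eta_\ell\le\frac{1}{2L\tau}$ imply
\begin{align}
\mathcal{G}_T\le{}&\frac{4(F(\btheta^{(0)})-F^*)}{T\eta_g}\nonumber\\
&+\frac{4L^2\tau\eta_g}{T}\sum_{t=0}^{T-1}\E\|\btheta^{(t)}-\btheta^{(t-1)}\|^2\nonumber\\
&+8L\eta_g\tau(\gamma^2+\omega^2)+4L\sigma_D^2 .
\label{eq:claim}
\end{align}

\begin{theorem}
\label{theo:false}
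Inequality~\eqref{eq:claim} fails for all large $T$ on each of the following two kinds of instance. Both satisfy Assumptions 1--5, with one static device, one dynamic device, equal weights, fixed masks, and a non-convex $F$.
\begin{enumerate}[label=(\alph*),leftmargin=7mm]
\item Fix any $L,\omega,\sigma_D>0$, $\gamma\ge0$, $\tau\ge1$, and $\eta_\ell\le\frac1{2L\tau}$. For arbitrarily large $C$, there is a noiseless instance in which $\btheta^{(t)}$ converges and $\lim_{T}\mathcal{G}_T\ge C$.
\item Fix any $\tau\ge1$, $\sigma_D>0$, and $L>72(\tau+2)$. There is a violating instance with $\eta_\ell=\frac1{2L\tau}$ and $\gamma=\omega=0$ in which every parameter is received.
\end{enumerate}
\end{theorem}
\noindent{\it Proof:} See Appendix~\ref{app:false}.

In part~(a), the first two terms of~\eqref{eq:claim} tend to zero. Thus \eqref{eq:claim} stays false if its coefficients and error floor are replaced by any functions of $L,\tau,\eta_\ell,\gamma,\omega,\sigma_D$. The step that fails in \cite[Appendix~B]{KLB} is the bound of the mean squared initial error by
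\begin{align*}
2\E\|\btheta^{(t)}-\btheta^{(t-1)}\|^2+2\eta_g^2(\gamma^2+\omega^2)+\sigma_D^2,
\end{align*}
which leaves out the error inherited from earlier rounds.

Part~(b) reflects a mismatch of units. Multiplying the losses by $c$ and dividing $\eta_\ell$ by $c$ leaves the iterates unchanged. It multiplies $\mathcal{G}_T$ by $c^2$, but $L\sigma_D^2$ only by $c$.

\subsection{The Corrected Bound}
We replace the movement of the global model by the staleness, and $L\sigma_D^2$ by $L^2\sigma_D^2$.

\begin{theorem}
\label{theo:main}
Let Assumptions 1--5 hold and let $\eta_\ell\le\frac1{2L\tau}$. For arbitrary masks and every $T\ge1$, PLMF satisfies
\begin{align}
\mathcal{G}_T\le{}&\frac{3(F(\btheta^{(0)})-F^*)}{T\eta_g}+\frac{4L^2}{T}\sum_{t=0}^{T-1}S_t\nonumber\\
&+6L\eta_g(\gamma^2+\omega^2)+4L^2\sigma_D^2 .
\label{eq:main}
\end{align}
More generally, for any rule that produces square-integrable initial models $\btheta_{k,0}^{(t)}$,
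\begin{align}
\mathcal{G}_T\le{}&\frac{3(F(\btheta^{(0)})-F^*)}{T\eta_g}+\frac{4L^2}{T}\sum_{t=0}^{T-1}D_t^2\nonumber\\
&+6L\eta_g(\gamma^2+\omega^2).
\label{eq:general}
\end{align}
\end{theorem}
\noindent{\it Proof:} See Appendix~\ref{app:main}.

If every parameter is received and $L\le1$, then \eqref{eq:main} implies \eqref{eq:claim} as printed. The general form~\eqref{eq:general} also covers the zero-filling rule of~\cite{KLB}.

By Theorem~\ref{theo:false}(a), the staleness cannot be bounded by the problem constants without a further hypothesis. A limit on the age of each parameter suffices.

\begin{theorem}
\label{theo:age}
Let Assumptions 1--5 hold. Suppose that no device misses the same parameter in more than $H\ge1$ consecutive rounds, and let $\eta_\ell\le\frac1{2L\tau H}$. Then PLMF satisfies
\begin{align*}
\mathcal{G}_T\le{}&\frac{3(F(\btheta^{(0)})-F^*)}{T\eta_g}+72(H+1)L^2\sigma_D^2\\
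&+\big(6L\eta_g+128H^2L^2\eta_g^2\big)(\gamma^2+\omega^2).
\end{align*}
\end{theorem}
\noindent{\it Proof:} See Appendix~\ref{app:age}.

For $H=1$, the learning rate condition is that of~\cite{KLB}, and the error floor is at most $70L\eta_g(\gamma^2+\omega^2)+144L^2\sigma_D^2$. Apart from numerical constants and the necessary factor $L$ in the noise term, this is \eqref{eq:claim} with the movement term and the factor $\tau$ removed. For fixed $H$, taking $\eta_g$ proportional to $T^{-1/2}$ gives the rate $O(T^{-1/2})$ down to the noise floor.

\begin{remark}
In the protocol of~\cite{KLB}, a dynamic device loses only parameters carried on pilot slots. Suppose that these make up at most half of the model. The PS then obtains $H=1$, without extra slots, by placing disjoint sets of parameters on the pilots in even and odd rounds.
\end{remark}

\section{Conclusion}
The PLMF bound of~\cite{KLB} fails because staleness accumulates over rounds and because its noise term has the wrong scale. Once these two terms are corrected, the bound follows from the descent inequality and one scalar recursion. With fixed masks, PLMF can settle at a point with an arbitrarily large gradient. Regularly refreshing every parameter restores a guarantee in terms of the problem constants.

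\appendices

\section{Proof of Theorem~\ref{theo:false}}
\label{app:false}
Device~1 is static and noiseless, device~2 is dynamic, $p_1=p_2=\frac12$, gradients are exact, and $\btheta^{(0)}=\mathbf{0}$. We describe quadratic instances. To make $F$ non-convex, append a coordinate $\phi$ that both devices receive without noise, and add $L(1-\cos\phi)$ to both losses. The assumptions are preserved, $\phi$ stays at $0$, and neither side of~\eqref{eq:claim} changes.

\subsection{Stale Parameters}
For $0<\epsilon\le\frac12$, let
\begin{align*}
\bQ=\frac L2\begin{bmatrix}1&\epsilon\\ \epsilon&2\epsilon^2\end{bmatrix},\quad
\bv=\begin{bmatrix}0\\1\end{bmatrix},\quad
\bA_2=\begin{bmatrix}1&0\\0&0\end{bmatrix}.
\end{align*}
Take $F(\btheta)=\frac12\btheta^{\top}\bQ\btheta$ and
\begin{align*}
F_1(\btheta)=F(\btheta)+\omega\bv^{\top}\btheta,\qquad
F_2(\btheta)=F(\btheta)-\omega\bv^{\top}\btheta .
\end{align*}
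The determinant of $\bQ$ is positive and its trace lies in $(0,L)$. Hence $\mathbf{0}\prec\bQ\preceq L\bI$, and Assumptions 1--5 hold with all noise equal to zero.

Each local step multiplies the local gradient by $\bI-\eta_\ell\bQ$. A device that starts at $\bx$ therefore uploads $-\bP\nabla F_k(\bx)$, where $\bP=\eta_\ell\sum_{i<\tau}(\bI-\eta_\ell\bQ)^i$. This matrix commutes with $\bQ$, and $(1-\eta_\ell L)^i\ge\frac12$ for $i\le\tau$. Thus
\begin{align}
\tfrac12\eta_g\bI\preceq\bP\preceq\eta_g\bI,\qquad
\mathbf{0}\prec\bP\bQ\preceq\eta_g\bQ\preceq\tfrac12\bI .
\label{eq:P}
\end{align}

In round $t$, device~1 starts at $\btheta^{(t)}$, and device~2 starts at $\btheta^{(t)}+s_t\bv$ for a scalar $s_t$. Their uploads are
\begin{align*}
\Delta_1&=-\bP\big(\bQ\btheta^{(t)}+\omega\bv\big),\\
\Delta_2&=-\bP\big(\bQ\btheta^{(t)}+s_t\bQ\bv-\omega\bv\big).
\end{align*}
By \eqref{eq:plmf} and \eqref{eq:global}, $s_{t+1}=s_t+\frac12\bv^{\top}(\Delta_2-\Delta_1)$. Therefore
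\begin{align*}
s_{t+1}&=\big(1-\tfrac12\bv^{\top}\bP\bQ\bv\big)s_t+\omega\,\bv^{\top}\bP\bv,\\
\btheta^{(t+1)}&=(\bI-\bP\bQ)\btheta^{(t)}-\tfrac12s_t\bP\bQ\bv .
\end{align*}
Both linear parts are contractions by~\eqref{eq:P}. Hence
\begin{align*}
s_t\to s=\frac{2\omega\,\bv^{\top}\bP\bv}{\bv^{\top}\bP\bQ\bv}\ge\frac{\omega}{\bv^{\top}\bQ\bv}=\frac{\omega}{L\epsilon^2},
\end{align*}
and $\btheta^{(t)}\to-\frac s2\bv$. The first entry of $\bQ\bv$ is $L\epsilon/2$, so
\begin{align*}
\lim_{T\to\infty}\mathcal{G}_T=\frac{s^2}{4}\|\bQ\bv\|^2\ge\frac{\omega^2}{16\epsilon^2}.
\end{align*}
Since $\btheta^{(t)}$ converges, the right side of~\eqref{eq:claim} tends to $8L\eta_g\tau(\gamma^2+\omega^2)+4L\sigma_D^2$, which does not depend on $\epsilon$. Taking $\epsilon$ small proves~(a).

For a numerical check, take $L=\omega=\tau=1$, $\gamma=0$, $\eta_\ell=\frac12$, and $\epsilon=\frac1{10}$. In the limit, the devices start at $(0,-100)$ and $(0,100)$, where their gradients $(-5,0)$ and $(5,0)$ cancel. Then $\mathcal{G}_T\to26$, while the right side of~\eqref{eq:claim} tends to $4+4\sigma_D^2$.

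\subsection{Downlink Noise}
Let $d=1$ and $F_1(\theta)=F_2(\theta)=\frac L2\theta^2$. Device~2 receives the parameter with independent noise $e^{(t)}\sim\mathcal{N}(0,\sigma_D^2)$. With $\eta_\ell=\frac1{2L\tau}$ and $a=1-(1-\frac1{2\tau})^\tau\in(\frac13,\frac12]$,
\begin{align*}
\theta^{(t+1)}=(1-a)\,\theta^{(t)}+a\big(-\tfrac12e^{(t)}\big).
\end{align*}
Convexity and induction give $\E(\theta^{(t)})^2\le\sigma_D^2/4$, so $\E(\theta^{(t)}-\theta^{(t-1)})^2\le\sigma_D^2$. The right side of~\eqref{eq:claim} is thus at most $(2\tau+4)L\sigma_D^2$. Independence gives $\E(\theta^{(t)})^2\ge a^2\sigma_D^2/4$ for $t\ge1$, so $\liminf_T\mathcal{G}_T\ge L^2\sigma_D^2/36$. This is the larger number when $L>72(\tau+2)$, which proves~(b). \hfill$\square$

\begin{remark}
The indices in~\cite{KLB}, read literally, upload $\tau-1$ steps, although the text specifies $\tau$. For $\tau\ge2$, both examples survive this reading. In~\eqref{eq:P}, replace $\eta_g$ by $(\tau-1)\eta_\ell$. In~(b), use $a>\frac15$ and $L>200(\tau+2)$.
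\end{remark}

\section{Proof of Theorem~\ref{theo:main}}
\label{app:main}
Put $h=L\eta_g\le\frac12$ and $\nu=\sqrt{\gamma^2+\omega^2}$. For a family $\bx=(\bx_k)_{k\in[K]}$ of random vectors, let
\begin{align*}
\bar\bx=\sum_kp_k\bx_k,\qquad \nm{\bx}^2=\sum_kp_k\,\E\|\bx_k\|^2 .
\end{align*}
A single vector is identified with a constant family. This is an $L^2$ norm, and $\nm{\bar\bx}\le\nm{\bx}$. All iterates are square integrable, by induction and Assumptions 1--3. Fix a round, drop the index $t$, and write $\btheta_i,\bg_i,\bxi_i$ for the families at local step $i$.

\subsection{Two Elementary Facts}
If the vector $\bz$ is determined by the past of step $i$, then
\begin{align}
\nm{\bg_i-\nabla F(\bz)}\le\nu+L\nm{\btheta_i-\bz}.
\label{eq:gradient}
\end{align}
Indeed, $\bg_{k,i}-\nabla F(\bz)$ is the sum of $\bxi_{k,i}$, $\nabla F_k(\bz)-\nabla F(\bz)$, and $\nabla F_k(\btheta_{k,i})-\nabla F_k(\bz)$. The first two families are orthogonal by Assumption~5, so their sum has norm at most $\nu$ by Assumptions 2 and~4. Assumption~1 bounds the third.

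Next, if $c,a_i\ge0$ and $a_{i+1}\le a_i+\eta_\ell(c+La_i)$, then
\begin{align}
\frac1\tau\sum_{i<\tau}(c+La_i)\le(1+0.6h)(c+La_0).
\label{eq:recursion}
\end{align}
Indeed, $c+La_i$ grows by a factor of at most $1+h/\tau$ per step, and
\begin{align*}
\frac1\tau\sum_{i<\tau}\Big(1+\frac h\tau\Big)^i&\le\frac{e^h-1}{h}\\
&\le1+\frac h2\sum_{n\ge0}\Big(\frac h3\Big)^n\le1+0.6h .
\end{align*}

\subsection{Descent in One Round}
Let $G=\nm{\nabla F(\btheta)}$. The global update is $-\eta_g(\bmu+\bxi)$, where
\begin{align*}
\bmu=\frac1\tau\sum_{i<\tau}\sum_kp_k\nabla F_k(\btheta_{k,i}),\qquad
\bxi=\frac1\tau\sum_{i<\tau}\bar\bxi_i .
\end{align*}
Here $\nm{\bxi}\le\gamma$ and $\E\langle\nabla F(\btheta),\bxi\rangle=0$. With $f_t=\E F(\btheta^{(t)})$, smoothness and $h\le\frac12$ give
\begin{align}
\frac{2(f_{t+1}-f_t)}{\eta_g}
&\le-2\E\langle\nabla F(\btheta),\bmu\rangle+2h\nm{\bmu}^2+2h\gamma^2\nonumber\\
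&\le-G^2+\nm{\bmu-\nabla F(\btheta)}^2+2h\gamma^2 .
\label{eq:descent}
\end{align}

Let $a_i=\nm{\btheta_i-\btheta}$, so that $a_0=D_t$. By \eqref{eq:local} and \eqref{eq:gradient} with $\bz=\btheta$, we have $a_{i+1}\le a_i+\eta_\ell(G+\nu+La_i)$. Assumption~1 and \eqref{eq:recursion} with $c=G+\nu$ yield
\begin{align*}
\nm{\bmu-\nabla F(\btheta)}\le\frac L\tau\sum_{i<\tau}a_i\le0.3G+1.3LD_t+0.6h\nu .
\end{align*}
Since $3(0.3)^2+\frac38(1.3)^2+\frac14(0.6)^2<1$, the Cauchy--Schwarz inequality bounds the square of the right side by $\frac13G^2+\frac83L^2D_t^2+4h^2\nu^2$. Insert this in~\eqref{eq:descent} and use $4h^2\nu^2+2h\gamma^2\le4h\nu^2$ to obtain
\begin{align*}
G^2\le\frac{3(f_t-f_{t+1})}{\eta_g}+4L^2D_t^2+6h\nu^2 .
\end{align*}
Averaging over $0\le t<T$ and using $f_T\ge F^*$ proves~\eqref{eq:general}.

Under PLMF, the error $\bd_k^{(t)}\triangleq\btheta_{k,0}^{(t)}-\btheta^{(t)}$ equals
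\begin{align}
\bd_k^{(t)}=\bA_k^{(t)}\be_k^{(t)}+\big(\bI-\bA_k^{(t)}\big)\big(\btheta_{k,\tau}^{(t-1)}-\btheta^{(t)}\big).
\label{eq:error}
\end{align}
The two terms have disjoint supports, so $D_t^2\le\sigma_D^2+S_t$. This gives~\eqref{eq:main}. \hfill$\square$

\section{Proof of Theorem~\ref{theo:age}}
\label{app:age}
We keep the notation of Appendix~\ref{app:main} and show that
\begin{align}
D_t\le\bar D\triangleq3\sqrt{H+1}\,\sigma_D+4H\eta_g\nu\quad\text{for all }t.
\label{eq:Dbar}
\end{align}
The theorem then follows from \eqref{eq:general}, because $\bar D^2\le18(H+1)\sigma_D^2+32H^2\eta_g^2\nu^2$.

In round $t$, let $\bz_i=\btheta^{(t)}-\eta_\ell\sum_{j<i}\bar\bg_j$ and $\bu_i=\btheta_i-\bz_i$. Then $\bu_{k,0}=\bd_k^{(t)}$ and $\bu_{k,\tau}=\btheta_{k,\tau}^{(t)}-\btheta^{(t+1)}$. The weighted mean minimizes the weighted squared distance, so \eqref{eq:gradient} gives
\begin{align*}
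\nm{\bu_{i+1}-\bu_i}&=\eta_\ell\nm{\bg_i-\bar\bg_i}\\
&\le\eta_\ell\nm{\bg_i-\nabla F(\bz_i)}\le\eta_\ell\big(\nu+L\nm{\bu_i}\big).
\end{align*}
Apply \eqref{eq:recursion} with $a_i=\nm{\bu_i}$ and $c=\nu$. The error added during the round, $\bdelta^{(t)}\triangleq\bu_\tau-\bu_0$, satisfies
\begin{align}
\nm{\bdelta^{(t)}}\le1.3\,\eta_g(\nu+LD_t).
\label{eq:delta}
\end{align}

Set $\be^{(r)}=\bdelta^{(r)}=\mathbf{0}$ for $r<0$. Let $s\le t$ be the last round in which device $k$ received parameter $j$, with $s=-1$ if there is none. In either case $s\ge t-H$. Unrolling \eqref{eq:error} shows that the $j$th entry of $\bd_k^{(t)}$ is $e_{k,j}^{(s)}+\sum_{r=s}^{t-1}\delta_{k,j}^{(r)}$. Hence
\begin{align*}
\big|d_{k,j}^{(t)}\big|\le\Big(\sum_{r=t-H}^{t}\big|e_{k,j}^{(r)}\big|^2\Big)^{1/2}+\sum_{r=t-H}^{t-1}\big|\delta_{k,j}^{(r)}\big| .
\end{align*}
The triangle inequality now gives
\begin{align}
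D_t\le\sqrt{H+1}\,\sigma_D+\sum_{r=t-H}^{t-1}\nm{\bdelta^{(r)}}.
\label{eq:window}
\end{align}
Suppose that $D_r\le\bar D$ for $0\le r<t$. By \eqref{eq:delta}, \eqref{eq:window}, and $HL\eta_g\le\frac12$,
\begin{align*}
D_t&\le\sqrt{H+1}\,\sigma_D+1.3H\eta_g\nu+0.65\bar D\\
&\le\big(\tfrac13+0.65\big)\bar D\le\bar D .
\end{align*}
Induction proves~\eqref{eq:Dbar}. \hfill$\square$

\begin{remark}
\label{re:last-received}
Suppose instead that a missing entry is filled with its last received value, as in~\cite{KLBjournal}, starting from $\btheta^{(0)}$. Under the same age limit, \eqref{eq:window} holds with $\btheta^{(r)}-\btheta^{(r+1)}$ in place of $\bdelta^{(r)}$. After squaring and averaging, the middle term of~\eqref{eq:general} is at most
\begin{align*}
\frac{8H^2L^2}{T}\sum_{t=0}^{T-1}\E\|\btheta^{(t)}-\btheta^{(t-1)}\|^2+8(H+1)L^2\sigma_D^2 .
\end{align*}
A movement term like that in~\eqref{eq:claim} is therefore valid for this rule, for every $\eta_\ell\le\frac1{2L\tau}$, when ages are bounded.
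\end{remark}

\end{document}
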